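\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\tcbset{colback=white,boxrule=1.2pt,arc=5pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\mathcal{F}_{*}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\M}{\mathtt{M}^{\star}}
\newcommand{\rounds}{\mathbf{T}}
\newcommand{\Hor}{\mathtt{Hor}}
\newcommand{\PA}{\mathsf{PA}}
\DeclareMathOperator{\ld}{ld}

\title{The Optimal Mistake Bounds of Randomized Learners\\ Are the Fusible Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
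\maketitle

\begin{abstract}
By Littlestone's theorem, the optimal mistake bounds of deterministic online learners are the natural numbers. We determine the corresponding set for randomized learners. A real number is the optimal expected mistake bound of a binary hypothesis class if and only if it is \emph{fusible}, that is, it can be generated from $0$ by the operation $(a,b)\mapsto(a+b+1)/2$ applied to pairs with $|a-b|<1$. Every fusible number is attained by a finite class of VC dimension at most one. The classes of Littlestone dimension at most $d$ attain exactly the fusible numbers in $[0,d]$, and the values below $d$ have as their order type a tower of $d$ omegas.

As an application, we find the exact number of rounds needed to decide, for every class, whether it can be learned with $n$ expected mistakes. The deterministic answer is $n+1$. The randomized answer is $1,3,10$ for $n=0,1,2$, and it eventually exceeds every provably total computable function of Peano arithmetic. We show that the existence of this number of rounds for all $n$, which is a true statement about finite binary matrices, is independent of Peano arithmetic.

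The proofs start from the randomized Littlestone dimension of Filmus, Hanneke, Mehalel and Moran, and use results of Erickson, Nivasch and Xu on fusible numbers. The main step shows that every fusible number is the value of a decision tree in which the adversary gains nothing by reordering its queries.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Littlestone~\cite{Lit88} proved that the best mistake bound of a deterministic online learner for a class $\cH$ is the largest depth of a complete tree shattered by $\cH$. Two basic questions are answered by the very form of this theorem. The possible mistake bounds are $0,1,2,\dots$, and if $n$ mistakes are not enough then the adversary can demonstrate this in $n+1$ rounds.

Filmus, Hanneke, Mehalel and Moran~\cite{FHMM23} found the counterpart for randomized learners. The optimal expected number of mistakes equals the \emph{randomized Littlestone dimension}, which is half the supremum of the average depths of shattered trees. This supremum ranges over trees of unbounded depth, even when its value is small. It therefore leaves both basic questions open.

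\begin{tcolorbox}
\begin{center}
Which real numbers are optimal expected mistake bounds? How many rounds does it take to demonstrate that a given bound cannot be achieved?
\end{center}
\end{tcolorbox}

We answer both questions exactly. Randomization changes a mistake bound by a factor of at most two, but it replaces a hierarchy of order type $\omega$ by one of order type $\varepsilon_0$.

\paragraph{Organization.}
Section~\ref{sec:results} states the results and Section~\ref{sec:overview} explains the ideas behind them. Section~\ref{sec:prelim} collects definitions and the earlier results that we use. The proofs occupy Sections~\ref{sec:sorted}--\ref{sec:horizon}.

\section{Main results}\label{sec:results}

Throughout, $\cH$ is a non-empty class of functions from a domain $\mathcal X$ to $\{0,1\}$, and $\LD(\cH)$ is its Littlestone dimension. We write $\M(\cH)$ for its optimal expected mistake bound in the realizable setting, and $\M(\cH,\rounds)$ for the same quantity when there are at most $\rounds$ rounds.

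\subsection{The Spectrum of Mistake Bounds}

\paragraph{Fusible numbers.}
Let $a\sim b=(a+b+1)/2$. The set $\cF$ of \emph{fusible numbers} is the smallest set that contains $0$ and contains $a\sim b$ whenever $a,b\in\cF$ and $|a-b|<1$. Erickson introduced it to describe the times that can be measured by burning fuses~\cite{ENX22}. It begins
\[
0,\ \tfrac12,\ \tfrac34,\ \tfrac78,\ \dots,\ 1,\ \tfrac98,\ \tfrac{19}{16},\ \tfrac{39}{32},\ \dots,\ \tfrac54,\ \tfrac{21}{16},\ \dots
\]
Erickson, Nivasch and Xu~\cite{ENX22} proved that $\cF$ is well-ordered with order type $\varepsilon_0=\sup_d\tau_d$, where $\tau_1=\omega$ and $\tau_{d+1}=\omega^{\tau_d}$.

\begin{tcolorbox}
\begin{theorem}[Main Result (i): The Spectrum]\label{thm:spectrum}
A real number $z$ equals $\M(\cH)$ for some class $\cH$ if and only if $z$ is fusible. In that case $\cH$ can be taken to be finite, with VC dimension at most $1$ and Littlestone dimension at most $\lfloor z\rfloor+1$.
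\end{theorem}
\end{tcolorbox}

The ``only if'' direction is a short deduction from \cite{FHMM23} and \cite{ENX22}. The substance of the theorem is the converse, on which the lower bounds below depend. It also gives a classification within each Littlestone dimension.

\begin{tcolorbox}
\begin{theorem}[Main Result (ii): The Spectrum in Each Dimension]\label{thm:dimension}
For every integer $d\ge1$,
\[
\{\M(\cH):\LD(\cH)\le d\}=\cF\cap[0,d],
\]
and this set has order type $\tau_d+1$.
\end{theorem}
\end{tcolorbox}

\subsection{Bounded Horizon}

For $r\ge0$, the \emph{critical horizon} $\Hor(r)$ is the least $\rounds$ such that every class with $\M(\cH,\rounds)\le r$ also has $\M(\cH)\le r$.

\begin{tcolorbox}
\begin{theorem}[Main Result (iii): The Critical Horizon]\label{thm:horizon}
Let $a<a^+$ be the consecutive fusible numbers with $a\le r<a^+$. Then
\[
\Hor(r)=\log_2\frac{1}{a^+-a}.
\]
In particular $\Hor(0)=1$, $\Hor(1)=3$, $\Hor(2)=10$, and $\Hor(n)\ge\log_2F_{\varepsilon_0}(n-7)$ for all integers $n\ge8$.
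\end{theorem}
\end{tcolorbox}

Here $F_{\varepsilon_0}$ is the function at level $\varepsilon_0$ of the fast-growing hierarchy. For comparison, Ackermann's function is at level $\omega$.

Filmus et al.\ showed that $O(\M(\cH)+\log(1/\epsilon))$ rounds determine $\M(\cH)$ up to an additive $\epsilon$. Theorem~\ref{thm:horizon} shows how different the exact question is. Its finiteness assertion is already beyond the reach of Peano arithmetic ($\PA$).

\begin{tcolorbox}
\begin{theorem}[Main Result (iv): Independence]\label{thm:PA}
The following statement is true, and $\PA$ can neither prove nor refute it.
\begin{quote}
For every $n\in\mathbb N$ there is $\rounds\in\mathbb N$ such that every class $\cH$ on a finite domain with $\M(\cH,\rounds)\le n$ satisfies $\M(\cH)\le n$.
\end{quote}
\end{theorem}
\end{tcolorbox}

\subsection{Variations}

In the \emph{$k$-realizable} setting of \cite{FHMM23}, the best hypothesis may err $k$ times. The finite optimal bounds in this setting are also fusible, with or without a bound on the horizon (Proposition~\ref{prop:fusible}). This includes prediction using expert advice. By Theorem~\ref{thm:spectrum}, each of these bounds is therefore the realizable mistake bound of some finite class of VC dimension at most one.

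\paragraph{Additional Related Work.}
The weights of the quasi-balanced trees of \cite{FHMM23} obey the recursion that defines $\cF$. This is our starting point. The order type of $\cF$, the decay of its gaps, and the unprovable termination statement to which we reduce Theorem~\ref{thm:PA} are due to \cite{ENX22}. One of our tools, Theorem~\ref{thm:normal}, is in essence the recursive description of $\cF$ conjectured by Xu~\cite{Xu12} (see also \cite[Section~7]{ENX22}), and we include a full proof of it. Bufetov, Nivasch and Pakhomov~\cite{BNP22} study the sets generated by other operations.

The ordinal $\varepsilon_0$ has appeared in inductive inference: Ambainis~\cite{Amb08} showed that it is the order type of the hierarchy of success probabilities in Popperian finite learning. Ben-David et al.~\cite{BHMSY19} exhibited a learning problem over the continuum whose learnability is independent of ZFC. Caro~\cite{Caro21} obtained undecidable instances of online learnability by encoding a formal system into a class. The statement in Theorem~\ref{thm:PA} concerns finite classes only and makes no reference to logic.

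\section{Technical Overview}\label{sec:overview}

\subsection{The Adversary Can Reorder}

A derivation of a fusible number $z$ is a binary tree of average depth $2z$. It is easy to build a class that shatters this tree, and such a class has $\M(\cH)\ge z$. The difficulty is the matching upper bound. Hypotheses are defined on every instance, so the adversary may query the instances in any order.

For example, $\frac{11}8=\frac12\sim(\frac34\sim\frac34)$. In the natural class for this tree, the adversary can exchange its first two queries and obtain $\frac34\sim(\frac12\sim\frac34)=\frac{23}{16}$, which is larger. In general,
\begin{equation}\label{eq:exchange}
a\sim(a'\sim b)\ \ge\ a'\sim(a\sim b)\quad\Longleftrightarrow\quad a\ge a'.
\end{equation}
We call a derivation \emph{sorted} if no exchange of this kind helps. We show that this local condition is sufficient: every sorted derivation gives a class with exactly the right mistake bound.

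\subsection{Sorting a Derivation}

We cannot sort a derivation by exchanges, since they alter its value. Instead we derive the number afresh from its binary expansion.

Suppose that $z-1$ falls between two consecutive fusible numbers, at distance $\delta$ from the upper one. The normal form theorem writes $z=\ell\sim y$, where $\ell$ accounts for the leading binary digit of $\delta$ and $y$ accounts for all the other digits. Repeating this gives a chain in which each left operand carries one digit. Within a suitable stretch of the chain the digits can be handed out in reverse order. This keeps the value and sorts the chain.

To prove the normal form theorem, we take a least counterexample $z$ and look for a smaller fusible number with the same low-order digits, or with all but one of them. A transfer lemma then moves the normal form of the smaller number back to $z$.

\section{Background and Basic Definitions}\label{sec:prelim}

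\paragraph{Online learning.}
In each round the learner sees an instance $x$, announces a probability $p\in[0,1]$ of predicting $1$, sees the label $y$, and pays $|y-p|$. A sequence of examples is \emph{$k$-realizable} if some $h\in\cH$ errs on at most $k$ of them, and \emph{realizable} if this holds with $k=0$. The number $\M(\cH)$ is the infimum, over all learners, of the supremum of the total payment over realizable sequences. The bounds for $k>0$ and for bounded horizon are defined likewise.

\paragraph{Trees.}
A \emph{tree} is a finite full binary tree with an instance at each internal node, whose two outgoing edges are labeled $0$ and $1$. It is \emph{$k$-shattered} if every branch is $k$-realizable, and \emph{shattered} if $k=0$. Its \emph{weight} $w(T)$ is half the expected length of a branch chosen by fair coin tosses. Thus a leaf has weight $0$, and a tree with subtrees $T_0,T_1$ has
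\[
w(T)=w(T_0)\sim w(T_1)=\sum_{v\text{ internal}}2^{-\operatorname{depth}(v)-1}.
\]
In particular, the weight of a tree of depth at most $\rounds$ is a multiple of $2^{-\rounds}$.

\begin{theorem}[\cite{FHMM23}]\label{thm:FHMM}
The optimal expected mistake bound in the $k$-realizable setting is the supremum of $w(T)$ over $k$-shattered trees. With horizon $\rounds$, it is the supremum over $k$-shattered trees of depth at most $\rounds$.
\end{theorem}

\paragraph{Binary digits.}
A \emph{power of two} will mean a number $2^{-j}$ with $j\ge0$. For a dyadic rational $t$, let $u(t)$ be the largest power of two of which $t$ is an integer multiple. So $u(t)=1$ for integers.

The \emph{digits} of a dyadic $\delta\in[0,1)$ are the distinct powers of two that sum to $\delta$. Let $\ld(\delta)$ be the largest digit, and let $\hat\delta=\delta-\ld(\delta)$, with $\hat0=0$. Write $\delta'\preceq\delta$ if $\delta'$ has at most as many digits as $\delta$, and for each $i$ the $i$-th largest digit of $\delta'$ is at most that of $\delta$. This relation is transitive and has the following properties.
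\begin{itemize}
\item[(D1)] We have $\delta/2\preceq\delta$ and $2\hat\delta\preceq\delta$. Deleting digits from $\delta$ gives a number $\preceq\delta$. If $\delta'\preceq\delta$ then $\widehat{\delta'}\preceq\hat\delta$.
\item[(D2)] If $\epsilon$ has at most one digit and $\delta+\epsilon<1$, then $\widehat{\delta+\epsilon}\preceq\delta$. Indeed, at most one digit of $\delta+\epsilon$ is not a digit of $\delta$.
\end{itemize}

\paragraph{Fusible numbers.}
We take two facts from \cite[Lemmas 2.3, 2.4, 2.12 and Corollaries 2.7, 2.13]{ENX22}.
\begin{itemize}
\item[(F1)] $\cF$ is a closed, well-ordered set of non-negative dyadic rationals.
\item[(F2)] Let $a^+$ be the successor of $a\in\cF$ and let $m=a^+-a$. Then $m\le1/2$ is a power of two, and $a$ is a multiple of $2m$. The fusible numbers in $[a,a+2m)$ are exactly the numbers $a+2m-2^{1-j}m$ with $j\ge0$.
\end{itemize}
In particular, the fusible numbers below $1$ are the numbers $1-2^{-j}$.

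Call a fusible number a \emph{limit} if it is a limit of smaller fusible numbers, and \emph{isolated} otherwise. Let $\bF=\cF\cup\{-1\}$. By (F2), an isolated $q$ has predecessor $q^-=q-u(q)$ in $\bF$, we have $u(q^-)\ge u(q)$, and $q+u(q)$ is a limit.

Let $q>0$ be isolated, with $m=u(q)\le1/2$ and $\lambda=q+m$. Taking predecessors repeatedly gives
\begin{equation}\label{eq:block}
q=\lambda-m,\quad \lambda-2m,\quad \lambda-4m,\quad\dots,\quad b=\lambda-2^Jm,
\end{equation}
where $b$ is the first term that is a limit or zero. Here $J\ge1$ and $2^Jm\le1$. We call $b$ the \emph{base} of $q$.

We also need three simple facts.
\begin{itemize}
\item[(F3)] If $q$ is a limit and $d\le u(q)$ is a power of two, then $q-d\in\cF$ \cite[Lemma 2.15]{ENX22}.
\item[(F4)] If $s$ is dyadic, $0<\delta<u(s)$ and $s-\delta\in\cF$, then $s$ is a limit. Otherwise $s\in(a,a^+]$ for some $a\in\cF$. Then $a$ is a multiple of $u(s)$ by (F2), so $a<s-\delta<a^+$, which is impossible.
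\item[(F5)] If $a\in\cF$ then $a+1$ is a limit, because $a+1-2^{-j-1}=a\sim(a+1-2^{-j})$.
\end{itemize}

\section{Mistake Bounds and Sorted Expressions}\label{sec:sorted}

\subsection{Every Mistake Bound Is Fusible}

\begin{proposition}\label{prop:fusible}
In the $k$-realizable setting, with or without a bound on the horizon, every finite optimal expected mistake bound is fusible.
\end{proposition}

\begin{proof}
Take a $k$-shattered tree. If some subtree weighs no more than one of its own two subtrees, replace it by that subtree. The tree remains $k$-shattered, since examples are only deleted from branches. Its weight does not decrease and its depth does not increase.

Each replacement removes nodes, so eventually every internal node has subtree weights $a,b$ with $a\sim b>\max\{a,b\}$. This inequality says that $|a-b|<1$, so the weight of the final tree is fusible. The proposition follows from Theorem~\ref{thm:FHMM}, since $\cF$ is closed.
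\end{proof}

\subsection{Classes from Sorted Expressions}

\begin{definition}
An \emph{expression} is a formal term built from $0$ and $\sim$. The \emph{head} of $A\sim B$ is the value of $A$. The expression $0$ is \emph{sorted}. The expression $A\sim B$ is \emph{sorted} if $A$ and $B$ are sorted and
\[
\text{head of }B\ \le\ \text{value of }A\ \le\ \text{value of }B,
\]
where the first inequality is omitted if $B$ is $0$.
\end{definition}

The head of a sorted expression of value $z$ is at most $z-1/2$.

Identify a hypothesis with the set of instances that it labels $1$. Define classes by
\[
\cH(0)=\{\emptyset\},\qquad \cH(A\sim B)=\bigl\{\{x\}\cup h:h\in\cH(A)\bigr\}\cup\cH(B),
\]
where $\cH(A)$ and $\cH(B)$ have disjoint domains and $x$ is a new instance. The instances are then the edges of a rooted tree, and the hypotheses are the paths that start at its root. Two edges either lie on no common such path, or one of them lies on every such path through the other. Hence the VC dimension is at most $1$.

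\begin{proposition}\label{prop:realize}
If $E$ is a sorted expression of value $z$, then $\M(\cH(E))=z$.
\end{proposition}

\begin{proof}
The class shatters a tree with the shape of $E$, so $\M(\cH(E))\ge z$. We prove the upper bound by induction on the size of $E$. Write
\[
E=A_1\sim(A_2\sim\cdots(A_n\sim0)\cdots).
\]
Let $a_1\ge\dots\ge a_n$ be the values of the $A_i$, and let $x_i$ be the instance added to the hypotheses of $\cH(A_i)$. For $I\subseteq[n]$, let $\cH_I$ consist of $\emptyset$ and the hypotheses that contain $x_i$ for some $i\in I$. Define a potential by $\Phi(\emptyset)=0$ and
\[
\Phi(I)=a_i\sim\max\{a_i,\Phi(I\setminus\{i\})\},\qquad i=\min I.
\]
Sortedness gives $\Phi([n])=z$. We claim that for every $j\in I$,
\begin{equation}\label{eq:potential}
a_j+\tfrac12\le\Phi(I)\qquad\text{and}\qquad a_j\sim\Phi(I\setminus\{j\})\le\Phi(I).
\end{equation}
The first inequality is immediate, and so is the second for $j=i=\min I$. For $j>i$ we use induction on $|I|$. Let $\mu=\Phi(I\setminus\{i,j\})$. If $\mu\ge a_i$, then by \eqref{eq:exchange},
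\[
a_j\sim\Phi(I\setminus\{j\})=a_j\sim(a_i\sim\mu)\le a_i\sim(a_j\sim\mu)\le a_i\sim\Phi(I\setminus\{i\})\le\Phi(I).
\]
If $\mu<a_i$, then
\[
a_j\sim\Phi(I\setminus\{j\})=a_j\sim(a_i+\tfrac12)=a_i\sim(a_j+\tfrac12)\le a_i\sim\Phi(I\setminus\{i\})\le\Phi(I).
\]

The learner starts with $I=[n]$. It maintains that all consistent hypotheses lie in $\cH_I$ and that its loss so far is at most $z-\Phi(I)$. There are three kinds of instances.

\emph{The instance is $x_j$ with $j\in I$.} Predict $p=\max\{0,a_j+1-\Phi(I)\}$, which is at most $1/2$. If the label is $1$, switch to the learner for $\cH(A_j)$. The loss from this round onward is at most $1-p+a_j\le\Phi(I)$. If the label is $0$ and $p=0$, nothing changes. If the label is $0$ and $p>0$, remove $j$ from $I$. The invariant is kept, since $p+\Phi(I\setminus\{j\})\le\Phi(I)$ by \eqref{eq:potential}.

\emph{The instance is in the domain of $\cH(A_j)$ with $j\in I$.} Predict $0$. A label $0$ costs nothing. Write $A_j=B_1\sim(B_2\sim\cdots)$. A label $1$ confines the consistent hypotheses to a copy of one class $\cH(B_l)$, with known labels outside its domain. The value of $B_l$ is at most the head of $A_j$, hence at most $a_j-\frac12$. Switch to the learner for $\cH(B_l)$. The loss from this round onward is at most $a_j+\frac12\le\Phi(I)$.

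\emph{Any other instance} has label $0$, and the learner predicts $0$.
\end{proof}

\section{A Normal Form for Fusible Numbers}\label{sec:normal}

\subsection{Definition and Basic Properties}

Let $\cR$ be the smallest set that contains $\bF$ and has the following closure property: if $q$ is isolated, $0<\delta<u(q)$ is dyadic, and $q^--2\hat\delta\in\cR$, then $q-\delta\in\cR$. The number $q-\delta$ lies strictly between $q^-$ and $q$, so it determines $q$ and $\delta$. The rule is therefore an equivalence:
\begin{equation}\label{eq:R}
q-\delta\in\cR\quad\Longleftrightarrow\quad q^--2\hat\delta\in\cR.\tag{R}
\end{equation}

\begin{theorem}[Normal Form]\label{thm:normal}
$\cF=\cR+1$.
\end{theorem}

One inclusion is a calculation.

\begin{lemma}\label{lem:easy}
$\cR+1\subseteq\cF$.
\end{lemma}

\begin{proof}
We have $\bF+1\subseteq\cF$ by (F5). In the closure rule, put $m=u(q)$ and $d=\ld(\delta)$, and suppose that $y=q^-+1-2\hat\delta$ is fusible. The number $\ell=q+m-2d$ is fusible by (F2). Moreover $y-\ell\in(1-2m,1-m]\subseteq(-1,1)$ and $\ell\sim y=q+1-\delta$.
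\end{proof}

The next lemma says that low-order digits which can be subtracted at one point can also be subtracted at any later fusible number.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $p$ be dyadic and let $q\in\bF$. Suppose that no element of $\bF$ lies in $(q,p]$, as is the case when $p\le q$. Let $0\le\delta<u(p)$ and $0\le\delta'<u(q)$ be dyadic with $\delta'\preceq\delta$. If $p-\delta\in\cR$, then $q-\delta'\in\cR$.
\end{lemma}

\begin{proof}
We use induction on the number of digits of $\delta'$. The case $\delta'=0$ is trivial, so let $\delta'>0$.

First we reduce to the case $p\in\bF$. Otherwise $p=q_0-\sigma$ with $q_0$ isolated and $0<\sigma<u(q_0)$. The smallest digit of $\sigma$ is $u(p)$, so $\sigma+\delta<u(q_0)$ and $\widehat{\sigma+\delta}=\hat\sigma+\delta$. By \eqref{eq:R}, $p_1-2\delta\in\cR$, where $p_1=q_0^--2\hat\sigma$. Since $p_1<p$ and $u(p_1)\ge2u(p)$, we may replace $(p,\delta)$ by $(p_1,2\delta)$. This can happen only finitely often, because $u\le1$.

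Now $p\in\bF$, so $p\le q$. Also $p>p-\delta\ge-1$, so $q\in\cF$. In each of the following cases we apply the induction hypothesis to a new quadruple in place of $(p,\delta;q,\delta')$.
\begin{itemize}
\item If $q$ is a limit, use $(p-\ld(\delta),\hat\delta;\ q-\ld(\delta'),\widehat{\delta'})$. The third entry is fusible by (F3).
\item If $q$ is isolated and $p=q$, use $(q^-,2\hat\delta;\ q^-,2\widehat{\delta'})$, with \eqref{eq:R} before and after.
\item If $q$ is isolated and $p\le q^-$, use $(p,\delta;\ q^-,2\widehat{\delta'})$, which (D1) allows, and then \eqref{eq:R}.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:digits}
The following hold for dyadic numbers.
\begin{itemize}
\item[(a)] If $p-\delta\in\cR$, $0\le\delta<u(p)$ and $\delta'\preceq\delta$, then $p-\delta'\in\cR$.
\item[(b)] If $q$ is isolated, $0\le\gamma<u(q)$ and $q-\gamma\in\cR$, then $q-\eta-\hat\gamma\in\cR$ for every power of two $\eta$ with $\hat\gamma<\eta\le u(q)$.
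\end{itemize}
\end{corollary}

\begin{proof}
For (a), let $n=\lceil p\rceil$ and apply Lemma~\ref{lem:transfer} to $(n,n-p+\delta;\ n,n-p+\delta')$. For (b), we have $q^--2\hat\gamma\in\cR$. Apply \eqref{eq:R} if $\eta<u(q)$, and apply (a) if $\eta=u(q)$.
\end{proof}

Note that $\xi\sim t$ is the midpoint of $\xi+1$ and $t$.

\begin{observation}\label{obs:mid}
Let $\xi,t\in\cF$ with $\xi-1<t\le\xi+1$. If $\xi$ or $t$ is a limit, then so is $\xi\sim t$. If both are limits and $t<\xi+1$, then $\xi\sim t$ is a limit of limits.
\end{observation}

\begin{proof}
If $t=\xi+1$, use (F5). Otherwise $|\xi-t|<1$, and this remains true when $\xi$ and $t$ are replaced by slightly smaller fusible numbers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}

Suppose that the theorem fails. Let $z$ be the least fusible number such that $\zeta=z-1\notin\cR$. For every $t<z$ we then have $t\in\cF$ if and only if $t-1\in\cR$, and we use this without comment.

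The numbers $-2^{-j}$ belong to $\cR$, and so do all fusible numbers. Hence $a<\zeta<a^+$ for some $a\in\cF$. Put
\[
m=a^+-a,\qquad \lambda=a+2m,\qquad \delta=a^+-\zeta\in(0,m).
\]

\paragraph{Step 1: Two ways to reach a contradiction.}
Call a pair $(x',y')$ \emph{admissible} if $x'\in\cF$, $y'\in\cR$ and $y'\le x'\le y'+2$. Then $x'\sim(y'+1)$ is fusible. So the midpoint $(x'+y')/2$ lies in $\cR$ whenever it is smaller than $\zeta$. We claim that neither of the following can occur when $p$ is a multiple of $m$.
\begin{itemize}
\item[(E1)] An admissible pair has midpoint $p-\delta$, where $p<a^+$.
\item[(E2)] An admissible pair has midpoint $p-\delta_0$, where $0\le\delta_0\le\delta$, the number $\delta-\delta_0$ has at most one digit, and the interval $(p,a^+)$ contains a limit.
\end{itemize}
In case (E1), Lemma~\ref{lem:transfer} with $q=a^+$ gives $\zeta\in\cR$.

In case (E2), the base $b$ of $a^+$ is a limit and a multiple of $m$, and $b\ge p+m$. By (D2) we have $\hat\delta\preceq\delta_0$. Lemma~\ref{lem:transfer}, applied to $(p,\delta_0;\ b-\ld(\delta),\hat\delta)$, gives $b-\delta\in\cR$. A second application gives $\zeta\in\cR$.

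\paragraph{Step 2: Rounding.}
Write $z=x\sim(y+1)$, where $x\le y+1<x+1$ and both operands are fusible. Both are smaller than $z$, so $y\in\cR$. Also $\zeta=(x+y)/2$. Round $x$ and $y$ up to multiples $s$ and $r$ of $2m$:
\[
x=s-\alpha,\qquad y=r-\beta,\qquad 0\le\alpha,\beta<2m.
\]
Then $r\le s\le r+1$. The midpoint $c=(r+s)/2$ is a multiple of $m$ in $[\zeta,\zeta+2m)$, so $c=a^+$ or $c=\lambda$.

If $c=a^+$, put $\alpha'=\alpha$ and $\beta'=\beta$. If $c=\lambda$, then $\alpha+\beta=2m+2\delta$. List the digits of $\alpha$ and $\beta$ together in non-increasing order. Every partial sum is a multiple of the next digit, so some partial sum is exactly $2m$. This sum uses digits of both numbers, because $\alpha,\beta<2m$. Delete the digits that it uses, leaving $\alpha'$ and $\beta'$. In both cases,
\begin{equation}\label{eq:carry}
\alpha'+\beta'=2\delta,\qquad\text{and if $c=\lambda$ then $\alpha'\preceq\hat\alpha$ and $\beta'\preceq\hat\beta$.}
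\end{equation}

\paragraph{Step 3: Three reductions.}
\emph{We have $r\le a$.} Otherwise $r=c=s=\lambda$. Then $x\in(a,\lambda]$, so $\alpha$ has at most one digit by (F2), and $\alpha'=0$. Also $a<y<\zeta$, so $y=a^+-\hat\beta$. Since $\delta=\beta'/2\preceq\hat\beta$, Corollary~\ref{cor:digits}(a) gives $\zeta\in\cR$.

\emph{The number $\alpha'$, and hence also $\alpha$, has at least two digits.} Otherwise $2\hat\delta\preceq\beta'\preceq\beta$ by \eqref{eq:carry} and (D2). Lemma~\ref{lem:transfer}, applied to $(r,\beta;\ a,2\hat\delta)$, and \eqref{eq:R} then give $\zeta\in\cR$.

By (F4), $s$ is a limit. It is not $1$, since $1-\alpha$ is not fusible. Thus $s>1$, and
\[
0<r<c<s\le a+1<z.
\]

\emph{We have $r\in\cF$.} Otherwise let $q$ be the largest fusible number below $r$. By (F2), $q$ is a multiple of $2m$ and $r-q<1/2$. Lemma~\ref{lem:transfer} gives $q-\beta\in\cR$. The pair $(x,q-\beta)$ is admissible and has midpoint $\zeta-(r-q)/2$, which is (E1).

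\smallskip
All pairs used from now on have the form $(s'-\alpha'',r'-\beta'')$. Here $0\le\alpha'',\beta''<2m$, the numbers $r'<s'\le s$ are multiples of $2m$, and $r'$ is either $r$ or, when $r$ is isolated, $r^-$. The first entry of such a pair exceeds the second by a positive amount that is less than $s-r'+2m\le2$. For $r'=r^-$, this last inequality uses $2m\le u(r)\le1/2$. So to check admissibility it will suffice to check membership in $\cF$ and $\cR$.

\paragraph{Step 4: Rescaling.}
Let $W=[r,s]$ if $r$ is a limit, and $W=[r^-,s]$ if $r$ is isolated. We construct an affine map $\Pi$, with slope $N\in\{1,2,4,\dots\}$, that has the following properties.
\begin{itemize}
\item[(Z1)] $\Pi(s)\le s$, $\Pi(s)-\Pi(r)\le1$ and $2mN\le1$. Both $\Pi(r)$ and $\Pi(s)$ are multiples of $2mN$.
\item[(Z2)] A point $t\in W$ is fusible if and only if $\Pi(t)$ is fusible.
\item[(Z3)] If $r$ is a limit, then so is $\Pi(r)$.
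\item[(Z4)] The number $\xi=\Pi(s)-1$ is positive and fusible.
\end{itemize}
The identity satisfies (Z1)--(Z3). We show that a map which satisfies (Z1)--(Z3) but not (Z4) can be replaced by one that satisfies (Z1)--(Z3) and has twice the slope. By (Z1), this process stops.

Let $\Pi$ be such a map and put $\gamma=N\alpha$. The number $\Pi(s)-\gamma=\Pi(x)$ is fusible and $\gamma$ has at least two digits, so $\Pi(s)>1$ as in Step~3. Hence $\Pi(s)=q+1-\sigma$ with $q>0$ isolated and $0<\sigma<u(q)$. Let $d=\ld(\sigma)$, so that $2mN\le d\le u(q)/2$. Define
\[
e=q+1-2d,\qquad \pi(t)=q^-+1-2(q+1-d-t).
\]
By \eqref{eq:R}, a point $t\in(e,\Pi(s)]$ is fusible if and only if $\pi(t)$ is. On this interval $\pi(t)\le q^-+1<t$. The map $\pi$ also sends multiples of $2mN$ to multiples of $4mN$.

We check that $e$ and $\pi(e)$ are both limits. Since $\Pi(x)\in(e,\Pi(s)]$, the number $\pi(\Pi(s))-2\gamma$ is fusible. Lemma~\ref{lem:transfer} gives $q^--2\gamma\in\cR$, and \eqref{eq:R} gives $q-d-\gamma\in\cR$. Corollary~\ref{cor:digits}(b) with $\eta=2d$ now gives
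\begin{equation}\label{eq:left}
e-\gamma\in\cF.
\end{equation}
So $e$ is a limit by (F4). Next, $\pi(e)=q^-+1-2d$. If $q^-$ is a limit, then $\pi(e)$ is a limit by (F3) and (F5). If $q^-$ is isolated, then Corollary~\ref{cor:digits}(b), applied to $q^--2\gamma$, gives $\pi(e)-2\hat\gamma\in\cF$. As $\hat\gamma>0$, (F4) again shows that $\pi(e)$ is a limit.

Suppose that $e>\Pi(r)$. Then $s'=\Pi^{-1}(e)$ is a multiple of $2m$ in $(r,s)$, and $s'-\alpha\in\cF$ by \eqref{eq:left} and (Z2). The pair $(s'-\alpha,y)$ gives (E1).

Therefore $e\le\Pi(r)$. If $r$ is isolated, then $\Pi(r)$ is isolated with predecessor $\Pi(r^-)$, so even $e\le\Pi(r^-)$. Thus $\Pi(W)\subseteq[e,\Pi(s)]$, and $\pi\circ\Pi$ satisfies (Z1) and (Z2). It also satisfies (Z3): if $\Pi(r)>e$ this is because $\pi$ preserves fusibility to the left of $\Pi(r)$, and if $\Pi(r)=e$ it is because $\pi(e)$ is a limit. This completes the construction.

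\paragraph{Step 5: Lowering an operand at the cost of one digit.}
By (Z2), an interior point of $W$ is a limit, or a limit of limits, exactly when its image under $\Pi$ is. We use Observation~\ref{obs:mid} in this way below. Corollary~\ref{cor:digits}(b) provides two moves.
\begin{itemize}
\item[(L1)] Suppose that $r$ is isolated. Then $r^--\hat\beta\in\cR$. Also $Nu(r)=u(\Pi(r))\le1/2$ by (Z2).
\item[(L2)] Suppose that $\xi$ is isolated. Let $g=u(\xi)/N$, so that $g\ge2m$ and $Ng\le1/2$. For every power of two $\eta\in[2m,g]$, the number $\Pi(s-\eta-\hat\alpha)$ is fusible, and so $\Pi(s-\eta)$ is a limit by (F4). If also $\eta<s-r$, then $s-\eta-\hat\alpha\in\cF$ by (Z2).
\end{itemize}

\emph{First suppose that $c=\lambda$.} Then $s-r=2(\lambda-r)$ is a multiple of $4m$. By \eqref{eq:carry} and Corollary~\ref{cor:digits}(a), we have $s-\alpha'\in\cF$ and $r-\beta'\in\cR$, and we may replace $\hat\alpha,\hat\beta$ by $\alpha',\beta'$ in (L1) and (L2). Since $\lambda$ is not a limit of limits and $\Pi(\lambda)=\xi\sim\Pi(r)$, at least one of $r,\xi$ is isolated.
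\begin{enumerate}
\item If both are isolated, the pair $(s-2m-\alpha',\,r^--\beta')$ gives (E1) with $p\le a$.
\item If only $r$ is isolated, the pair $(s-\alpha',\,r^--\beta')$ has midpoint $p-\delta$, where $p=(s+r^-)/2\le a^+$. The number $\Pi(p)=\xi\sim\Pi(r^-)$ is a limit, so $p\ne a^+$. This is (E1).
\item Suppose that only $\xi$ is isolated. If $g=2m$, then $\Pi(a^+)=\xi^-\sim\Pi(r)$ is a limit, which is false. If $s-r=4m$, then (L2) with $\eta=2m$ gives $\lambda-\alpha'\in\cF$. This contradicts (F2), since $\alpha'$ has at least two digits. Otherwise (L2) applies with $\eta=4m$, and the pair $(s-4m-\alpha',\,r-\beta')$ gives (E1) with $p=a$.
\end{enumerate}

\emph{Now suppose that $c=a^+$.} Since $\Pi(a^+)=\xi\sim\Pi(r)$ is not a limit, both $r$ and $\xi$ are isolated. The difference $s-r=2(a^+-r)$ is an odd multiple of $2m$. So exactly one of $\Pi(r),\Pi(s)$ is an odd multiple of $2mN$, which means that exactly one of $u(r),g$ equals $2m$.
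\begin{enumerate}\setcounter{enumi}{3}
\item Suppose that $g=2m<u(r)$. Use the pair $(x,\,r^--\hat\beta)$, with $p=(s+r^-)/2=a^+-u(r)/2$. The number $\xi+u(\xi)$ is a limit, hence so is
\[
(\xi+u(\xi))\sim\Pi(r^-)=\Pi(p+m).
\]
As $p<p+m<a^+$, this is (E2).
\item Suppose that $u(r)=2m<g$. Let $\eta$ be the largest power of two that is at most $\min\{g,s-r\}$. By (L2), $\Pi(s-\eta)$ is a limit. Since $\Pi(r)$ is not, $\eta<s-r$. Use the pair $(s-\eta-\hat\alpha,\,y)$, with $p=a^+-\eta/2$. If $\eta>(s-r)/2$, then $s-\eta$ is a limit in $(p,a^+)$. Otherwise $\eta=g$. In that case $\Pi(r+2m)=\Pi(r)+u(\Pi(r))$ is a limit, hence so is
\[
\xi^-\sim\Pi(r+2m)=\Pi(p+m),
\]
and $p<p+m<a^+$. Either way we obtain (E2).
\end{enumerate}
Every case leads to a contradiction, which proves the theorem.\qed

\section{The Spectrum}\label{sec:spectrum}

\subsection{Every Fusible Number Has a Sorted Expression}

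\begin{proposition}\label{prop:sort}
Every $z\in\cF$ is the value of a sorted expression. The expression can be chosen so that its head is $0$ if $0<z<1$, is $(z-1)^+$ if $z-1\in\cF$, and for every $z\ge1$ is smaller than the least limit greater than $z-1$.
\end{proposition}

\begin{proof}
We use induction along $\cF$. If $a$ has a sorted expression $A$, then for every $j\ge1$ the expression
\begin{equation}\label{eq:comb}
A\sim(A\sim\cdots(A\sim A)\cdots)
\end{equation}
with $j$ operations is sorted, with value $a+1-2^{-j}$ and head $a$. This settles $z<1$.

If $z=a+1$ with $a\in\cF$, let $m=a^+-a\le1/2$. Write $z=a^+\sim(a+1-m)$ and use \eqref{eq:comb} for the second operand. The result is sorted.

In the remaining case $z-1=q-\delta$, where $q>0$ is isolated and $0<\delta<m=u(q)$. Let $\lambda,b,J$ be as in \eqref{eq:block}, and let $d_1>\dots>d_n$ be the digits of $\delta$. Put $k=\min\{n,J\}$ and $\rho=d_{k+1}+\dots+d_n$. Define
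\begin{align*}
z_j&=\lambda+1-2^j(m+d_1+\dots+d_{k-j}+\rho)&&(0\le j\le k),\\
\ell_j&=\lambda-2^{j+1}d_{k-j}&&(0\le j<k).
\end{align*}
Then $z=z_0>z_1>\dots>z_k$ and $z_j=\ell_j\sim z_{j+1}$. By Theorem~\ref{thm:normal} and $k$ applications of \eqref{eq:R}, the number $z_k$ is fusible. The $\ell_j$ are fusible by (F2), and
\[
\lambda>\ell_0>\ell_1>\dots>\ell_{k-1}\ge\lambda-2^{k-1}m>b.
\]

Next we check that $\ell_j<z_{j+1}$. We have
\[
z_{j+1}-\ell_j=1-2^{j+1}(m+d_1+\dots+d_{k-j-1}+\rho-d_{k-j}).
\]
The bracket is less than $2m$ for $j\le k-2$ and less than $m$ for $j=k-1$. So the difference exceeds $1-2^km\ge0$.

By induction, $z_k$ and the $\ell_j$ have sorted expressions as in the statement. The head of the expression for $z_k$ is at most $\ell_{k-1}$, for the following reasons. If $z_k<1$, the head is $0$. If $\rho=0$, then $z_k-1=\lambda-2^km\in\cF$ and the head is $\lambda-2^{k-1}m$. Otherwise $k=J$ and $0\le z_k-1<b$, so $b$ is a limit and the head is smaller than $b$.

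Therefore $\ell_0\sim(\ell_1\sim\cdots(\ell_{k-1}\sim z_k)\cdots)$ gives a sorted expression for $z$. Its head is smaller than $\lambda$, which is the least limit greater than $z-1$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:spectrum} and~\ref{thm:dimension}}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Propositions~\ref{prop:fusible}, \ref{prop:realize} and~\ref{prop:sort} give everything except the bound on the Littlestone dimension. We show by induction on $d\ge1$ that every fusible $z<d$ has a sorted expression $E$ for which all sets in $\cH(E)$ have size at most $d$. The learner that predicts $1$ only on instances already labeled $1$ then makes at most $d$ mistakes, so $\LD(\cH(E))\le d$.

For $d=1$, use \eqref{eq:comb} with $A=0$. For $d\ge2$, the number $d-1$ is a limit. So in the expression $A_1\sim(A_2\sim\cdots)$ of Proposition~\ref{prop:sort}, every $A_i$ has value less than $d-1$. Replace each $A_i$ by the expression of the same value that the induction hypothesis provides. The result is sorted, and its sets have size at most $d$.
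\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
We have $\M(\cH)\le\LD(\cH)$, and Theorem~\ref{thm:spectrum} realizes every fusible $z<d$ in dimension at most $d$. The value $d$ is attained by the class of subsets of $\mathbb N$ of size at most $d$. This class has Littlestone dimension $d$, and labeling fresh instances at random until $d$ ones appear takes $2d$ rounds in expectation.

Let $o(t)$ be the order type of $\cF\cap[0,t)$. We show by induction on $a\in\cF$ that $o(a+1)=\omega^{1+o(a)}$. This holds for $a=0$, and it passes to limits by continuity. Suppose that it holds for $a$, and put $\theta=o(a+1)$.

The interval $(a+1,a^++1)$ is the union of $\omega$ consecutive intervals $(a^++1-2\eta,\,a^++1-\eta]$, one for each power of two $\eta<a^+-a$. By Theorem~\ref{thm:normal}, the fusible numbers in such an interval are order-isomorphic to $\cF\cap(a+1-2\eta,\,a+1]$. This set has type $\theta+1$, because every non-empty final segment of a power of $\omega$ has the same type as the whole. Hence $o(a^++1)=(\theta+1)\cdot\omega=\theta\cdot\omega$, as required.

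It follows that $o(d)=\tau_d$ for all $d\ge1$.
\end{proof}

\section{Bounded Horizon}\label{sec:horizon}

\subsection{Proof of Theorem~\ref{thm:horizon}}

Write $a^+-a=2^{-h}$.

\paragraph{Upper bound.}
Suppose that $\M(\cH)>r$. Among the shattered trees of weight greater than $a$, take a tree $T$ with the fewest nodes. No replacement as in the proof of Proposition~\ref{prop:fusible} applies to $T$. So $w(T)$ is fusible, and $w(T)\ge a^+>r$.

Let $n$ be the depth of $T$. Turning a deepest internal node into a leaf lowers the weight by $2^{-n}$. By minimality $w(T)-2^{-n}\le a$. Hence $n\le h$, and $\M(\cH,h)>r$.

\paragraph{Lower bound.}
By Theorem~\ref{thm:spectrum}, some class has $\M(\cH)=a^+$. For $\rounds<h$, the number $\M(\cH,\rounds)\le a^+$ is a fusible multiple of $2^{-\rounds}$. Since $a^+$ is an odd multiple of $2^{-h}$, we get $\M(\cH,\rounds)\le a\le r$. Thus $\Hor(r)=h$.

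\paragraph{Values.}
The gap after $1-2^{-j}$ has length $2^{-j-1}$. By Theorem~\ref{thm:normal}, each arrow in
\[
1\to\tfrac12\qquad\text{and}\qquad 2\to\tfrac{15}8\to\tfrac{29}{16}\to\tfrac{27}{16}\to\tfrac{23}{16}\to\tfrac{15}{16}
\]
doubles the length of the gap that follows the number. So the gaps after $0,1,2$ have lengths $2^{-1},2^{-3},2^{-10}$. Finally, \cite[Theorem 1.2]{ENX22} states that for $n\ge8$, every gap of $\cF$ in $[n,\infty)$ has length at most $1/F_{\varepsilon_0}(n-7)$.\qed

\subsection{Proof of Theorem~\ref{thm:PA}}

The statement is true by Theorem~\ref{thm:horizon}, so $\PA$ does not refute it. For a class on a finite domain, $\M(\cH)$ and $\M(\cH,\rounds)$ are maxima over finitely many trees, and this is how we express them in $\PA$. Proposition~\ref{prop:realize} is proved by induction on finite objects and is available in $\PA$. Our proof of Theorem~\ref{thm:normal} uses the well-ordering of $\cF$, so we avoid that theorem here.

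Consider the following recursive procedure on rational inputs:
\[
f(x)=\begin{cases}-x&\text{if }x<0,\\ f(x-f(x-1))/2&\text{if }x\ge0.\end{cases}
\]
By \cite[Theorem 1.3]{ENX22}, $\PA$ does not prove that $f$ halts on all natural numbers. We derive this halting statement in $\PA$ from the statement in Theorem~\ref{thm:PA}.

Put $t(x)=x+f(x)$ and $x'=x-f(x-1)$ whenever these are defined. The first part of the next lemma follows \cite[Lemmas 6.2 and 6.4]{BNP22}.

\begin{lemma}[in $\PA$]\label{lem:tame}
On the inputs where $f$ halts, $f$ is positive and $t$ is non-decreasing. Also $f\le1$ on $[-1,\infty)$ and $f\le1/2$ on $[0,\infty)$. Moreover, $t(x)$ has a sorted expression, whose head is $t(x-1)$ if $x\ge0$.
\end{lemma}

\begin{proof}
All inductions are on the length of the computation. Positivity and the two bounds are immediate.

We claim that $f(x+\epsilon)=f(x)-\epsilon$ for $0\le\epsilon<f(x)$. This is clear for $x<0$. For $x\ge0$, suppose first that $f(x)>f(x-1)$. The claim for $x'$ then gives $f(x)=f(x')-f(x-1)=2f(x)-f(x-1)$, a contradiction. So $\epsilon<f(x-1)$, and the claims for $x-1$ and $x'$ give $f(x+\epsilon)=f(x'+2\epsilon)/2=f(x)-\epsilon$.

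Now if $x\le y<t(x)$ then $t(y)=t(x)$, and if $y\ge t(x)$ then $t(y)>t(x)$. So $t$ is non-decreasing.

Finally, $t(x)=0$ for $x<0$, and $t(x)=t(x-1)\sim t(x')$ for $x\ge0$. Since $x'-1\le x-1\le x'$, monotonicity shows that the resulting expression is sorted.
\end{proof}

Assume the statement in Theorem~\ref{thm:PA}. As $\M(\cH,\rounds)$ is a multiple of $2^{-\rounds}$, it implies:
\begin{equation}\label{eq:gap}
\text{for every $p\in\mathbb N$ there is $\rounds$ such that no finite class has $p<\M(\cH)<p+2^{-\rounds}$.}
\end{equation}
We prove by induction on $n$ that $f$ halts on all rationals smaller than $n$. This is clear for $n=0$. Assume it for $n$, and suppose that $f$ does not halt on some rational $x_0<n+1$. Then the sequence $x_{i+1}=x_i-f(x_i-1)$ is defined and non-negative for all $i$. The numbers $a_i=t(x_i-1)$ are non-increasing and have sorted expressions. They satisfy
\[
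x_i=a_i\sim x_{i+1}\qquad\text{and}\qquad 0<a_i+1-x_i\le1.
\]

Fix $j\ge1$. Choose $N\ge1$ so large that $z_j=a_j+1-2^{-N}$ exceeds $x_j$. By \eqref{eq:comb}, $z_j$ has a sorted expression with head $a_j$. For $i<j$ put $z_i=a_i\sim z_{i+1}$. Then $0<z_i-x_i\le2^{i-j}$ for all $i\le j$.

We also have $a_i\le z_{i+1}$. Indeed, if $x_i<1$ then $a_i=0$. If $x_i\ge1$ then $f(x_i-1)\le1/2$, so $a_i\le x_i-\frac12\le x_{i+1}$. Hence $z_0$ has a sorted expression, and Proposition~\ref{prop:realize} gives a finite class $\cH_j$ with
\[
x_0<\M(\cH_j)\le x_0+2^{-j}.
\]

Write $x_0=p/q$ with $p\in\mathbb N$ and $q\ge1$, and take the product of $q$ copies of $\cH_j$ on disjoint domains. Its optimal bound is $q\,\M(\cH_j)$: the learner can treat the copies separately, and the adversary can play them one after another. This bound lies in $(p,\,p+q2^{-j}]$, which contradicts \eqref{eq:gap} for large $j$.

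Thus $\PA$ together with the statement proves that $f$ halts on every rational input. Therefore $\PA$ does not prove the statement.\qed

\section{Open Questions}

\paragraph{Both dimensions at once.}
Theorem~\ref{thm:dimension} determines the values of $\M(\cH)$ under an upper bound on $\LD(\cH)$. Which pairs $(\LD(\cH),\M(\cH))$ occur?

\paragraph{A fixed number of wrong labels.}
For each $k\ge1$, the optimal bounds in the $k$-realizable setting form a subset of $\cF$. Which subset is it, and what is its order type?

\paragraph{Other prediction problems.}
Multiclass prediction, list prediction and bandit feedback replace $\sim$ by other monotone operations. Such operations can generate order types beyond $\varepsilon_0$~\cite{BNP22}. Do the mistake bounds of any of these learning problems reach a larger ordinal?

\end{document}
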